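# Distributed Aggregative Optimization with Quantized Communication over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a regular, strongly convex aggregative problem can be solved when each link carries one of $Q\ge2$ symbols per round and the graph changes arbitrarily. Let $N$ be the number of agents and $r$ the dimension of the aggregate. On connected undirected graphs, the optimal worst-case linear convergence factor is $Q^{-1/(2r)}$. On strongly connected digraphs with acknowledged links, it is at most $Q^{-N/(4(N-1)r)}$, with equality for even $N$. The lower bounds hold already on fixed graphs. Thus adversarial switching does not slow the worst-case rate, and one-bit messages give a rate that deteriorates with neither the network size nor the condition number. Our bound on the transient preceding these rates is $N^{O(N)}$. It becomes polynomial if the rate is reduced by a factor $O(\log N)$.

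## 1. INTRODUCTION

Agents that optimize over a digital network can exchange only finitely many bits in each round. Dynamic quantization, which encodes innovations on a shrinking scale, makes this compatible with exact linear convergence. It has been used for consensus [3], gradient tracking [4] and general contractive algorithms [5].

In aggregative optimization [2], each cost depends on a local decision and on an average over the network:

$$
\min_{\boldsymbol x\in\mathbb R^{Nn}} f(\boldsymbol x)=\sum_{i=1}^N f_i(x_i,\chi(\boldsymbol x)),\qquad \chi(\boldsymbol x)=\frac1N\sum_{i=1}^N g_i(x_i)\in\mathbb R^r. \tag{1}
$$

Only agent $i$ knows $f_i$ and $g_i$. Chen and Liang [1] showed that a finite alphabet suffices to solve (1) at a linear rate on a fixed digraph. This leaves open how much accuracy a transmitted symbol can buy, particularly when links come and go. The extension to time-varying digraphs is also raised in [4].

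The known rates on time-varying graphs deteriorate with $N$. Finite-rate consensus is possible with one encoder per link [6]. Linear averaging takes $O(N^2)$ rounds per digit of accuracy on undirected graphs [7], and this order is necessary for smooth updates with a single state variable [8]. The general bound for push-sum on digraphs is exponential in $N$ [9]. Agents with identifiers can instead collect all the inputs by flooding [10], network coding [11] or backpressure routing [13], but collection costs at least order $N$ rounds per digit. We know of no earlier method that needs $o(N)$ rounds per digit with a fixed alphabet under arbitrary switching.

There are three obstacles. i) A spanning tree may disappear before the agents have identified it. ii) A partial sum cannot be forwarded until its summands arrive, so one absent link can stall many others. iii) A one-bit message has no room to say what it refers to. Our contributions are as follows.

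- We give a scheduler that runs many multi-step tasks on an arbitrary graph sequence at the throughput that can be guaranteed on fixed graphs. It uses no packet headers, and its overhead depends on the depth of the tasks rather than on the number of possible routes.
- We use it to solve (1) at the rates stated in the abstract, and we prove matching lower bounds.
- For each $1\le K\le N$, we obtain $O(r\log N/\log(K+1))$ rounds per $Q$-ary digit after a transient of order $N^{O(K)}$. The choice $K=1$ gives a polynomial transient. The choice $K=\lceil N^\eta\rceil$ gives a size-independent rate after a subexponential transient.

Several ingredients are borrowed. The quadratic backpressure potential comes from [12, 13]. Aggregation trees were scheduled by queue lengths in [14], and virtual counters that ignore precedence appear in [15], both in stationary models. Placeholder packets appear in [16]. Varying the root of a reduction is familiar from all-reduce algorithms [17]. Our broadcast lemma adapts [11], and quantized Newton methods were studied in [18].

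Section 2 states the model. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 illustrates the rates, Section 5 concludes, and Section 6 contains the deferred proofs.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Basic notations and notions

The agents form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. We write $\|\cdot\|$ for the Euclidean norm and its induced norms, and $C$ for absolute constants that may change between occurrences. A quantity is *public* if all agents know it. Ties are broken by a fixed public rule.

### 2.2 Graph theory

The graph in round $k$ is $\mathcal G(k)=(\mathcal V,\mathcal E(k))$. An undirected edge counts as two opposite arcs. In each round, agent $u$ prepares one symbol from $\{0,\dots,Q-1\}$ for each other agent $v$. If $(u,v)\in\mathcal E(k)$, then $v$ receives the symbol and knows its sender, and $u$ learns that it was delivered. On undirected graphs this acknowledgment is automatic.

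**Assumption 1.** For a known integer $\tau$ and every $s\ge0$, the union of $\mathcal G(s\tau),\dots,\mathcal G(s\tau+\tau-1)$ is strongly connected.

The graphs may otherwise be chosen by an adversary who sees all data and messages. By holding each symbol fixed during a block of $\tau$ rounds, the agents can treat the block as one round on the union graph. We therefore describe all procedures for $\tau=1$.

A symbol known to one agent can be *flooded* in $N-1$ rounds. The others start from $0$, and everyone repeatedly sends the largest symbol seen. The set holding that symbol grows in each round until it is $\mathcal V$.

A *plan of depth $K$* is a set of at most $2N$ transfers $(v,z,d)$, with $v\ne z$ and *layer* $d\in\{1,\dots,K\}$. In this transfer, $v$ sends one packet to $z$. The packet may depend on the packets that $v$ received in lower layers of the plan.

**Lemma 2.1.** Let $H$ be a strongly connected digraph on $\mathcal V$, let $K\ge1$, and let each agent in $S\subseteq\mathcal V\setminus\{1\}$ hold a number. There is a plan of depth $K$ that combines these numbers into partial sums held by $S'\cup\{1\}$, where $|S'|\le |S|/(K+1)$. Its transfers can be routed on arc-disjoint paths of $H$.

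*Proof.* Take a spanning tree directed toward agent 1. Each member of $S$ starts a bundle of size one. Process the vertices from the leaves, considering at $v$ the arriving bundles and its own bundle, if any.

If $v=1$ or the total size exceeds $K$, transfer all arriving bundles to $v$, which keeps the sum. In this case $v$ joins $S'$ unless $v=1$. Otherwise, a single bundle continues toward the parent without stopping, while two or more are collected at $v$ and continue as one bundle with their sizes added.

Assign each transfer the layer equal to the size of its bundle. This is at most $K$, and a merged bundle is larger than each of its parts. Every tree arc carries at most one bundle, and every member of $S'$ absorbs at least $K+1$ members of $S$. ∎

### 2.3 Problem formulations

Algorithms are deterministic, and local computation and memory are unrestricted. Each agent knows its index, $N$, and the constants in the assumptions. Its decision after $k$ rounds is $x_i(k)$.

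Write $z$ for the second argument of $f_i$ and $\theta=(\chi,y)\in\mathbb R^{2r}$. Define

$$
h_i(x,\theta)=\nabla_x f_i(x,\chi)+\nabla g_i(x)y,\qquad
\Theta(\boldsymbol x)=\Big(\chi(\boldsymbol x),\ \frac1N\sum_j\nabla_z f_j(x_j,\chi(\boldsymbol x))\Big).
$$

Then $\nabla_{x_i}f(\boldsymbol x)=h_i(x_i,\Theta(\boldsymbol x))$. The two components of $\Theta$ are the quantities tracked in [1, 2].

**Example 1.** (Placement) Let $g_i(x)=x$ and $f_i=\omega_i\|x_i-a_i\|^2+\|x_i-\chi\|^2$, with $\omega_i>0$. Each agent balances the distance to its target against the distance to the group. If the agents move, their links change with time.

**Example 2.** (Sources and observers) Write $x_i=(u_i,v_i)\in\mathbb R^{2r}$ and $g_i(x_i)=u_i$. Fix $1\le\nu\le N/2$ and let

$$
f_i=\begin{cases}\frac12\|u_i-a_i\|^2+\frac12\|v_i\|^2+c_i^T\chi,& i\le\nu,\\[2pt] \frac12\|u_i\|^2+\frac12\|v_i-\chi\|^2,& i>\nu.\end{cases}
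$$

At the optimum, $y=\frac1N\sum_jc_j$ and $\chi=\frac1N\sum_ja_j-y$. Hence every agent $i>\nu$ has the optimal decision

$$
x_i^*=(-y,\chi)=\sum_{j\le\nu}\alpha_j,\qquad \alpha_j=\tfrac1N(-c_j,\ a_j-c_j). \tag{2}
$$

We let each $\alpha_j$ range over $[0,1]^{2r}$. For $n>2r$, add half the squared norm of the extra coordinates to each cost.

**Assumption 2.** There are constants $1\le R,R'\le L$ such that:

i) $f$ is $(1/L)$-strongly convex, and its minimizer satisfies $\|\boldsymbol x^*\|\le R/3$.

ii) The functions $f_i,g_i$ are $C^3$. For $\|x\|\le R$ and $\|z\|\le R'+1$, we have $\|g_i(x)\|\le R'$, and their derivatives of orders one to three have norm at most $L$.

iii) With $\theta^*=\Theta(\boldsymbol x^*)$, each $D_i=\partial_xh_i(x_i^*,\theta^*)$ is invertible, and $\|D_i^{-1}\|\le L$.

Both examples satisfy this assumption with suitable constants. As in [1], the $g_i$ may be nonlinear and the individual $f_i$ nonconvex. The extra differentiability and condition iii) go beyond [1] and permit Newton-type steps.

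The *convergence factor* of an algorithm is

$$
\limsup_{k\to\infty}\big(\sup\|\boldsymbol x(k)-\boldsymbol x^*\|\big)^{1/k},
$$

where the supremum is over the admissible problems and graph sequences. The *optimal factor* is the infimum of this quantity over all algorithms.

## 3. Main Result

### 3.1 Distributed quantized algorithm

The algorithm consists of a scheduler, an exact summation routine built on it, and an outer iteration. Fix $\delta$ such that $1/\delta$ is an integer at least $4$, and put

$$
w=\lceil\log_Q(2N)\rceil/\delta,\qquad W=(1+\delta)w,\qquad F=(N/\delta)^4.
$$

A packet has $W$ symbols, so it can hold a sum of $N$ numbers of $w$ base-$Q$ digits.

**Frame.** A frame begins with $FW$ data rounds. Each ordered pair $e$ has a list of $F$ packets, which it sends symbol by symbol, advancing only after a delivery. If $e$ is present in $a_e$ of these rounds, then $n_e=\lfloor a_e/W\rfloor$ complete packets arrive. An incomplete packet counts as unsent. The agents then flood all the counts $n_e$, which takes at most

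$$
N^3\lceil\log_2(F+1)\rceil\le 4N^4/\delta\le\delta F \tag{3}
$$

rounds. A frame thus lasts at most $(1+\delta)FW$ rounds.

**Jobs.** Let $\mathcal H$ be a public family of strongly connected digraphs containing every $\mathcal G(k)$. For nonnegative arc weights $p$, let $p(H)$ be the total weight of $H$. A *job* is a public collection of alternative plans, any one of which completes it. The job has *cost* $\rho$ if, for every $H\in\mathcal H$ and every $p\ge0$, one of its plans satisfies

$$
\sum_{(v,z,d)}\operatorname{dist}_{H,p}(v,z)\le\rho\,p(H). \tag{4}
$$

Consider $M$ jobs of cost $\rho\in[1,2]$ whose plans have depth $K\le2N$. Define

$$
\Gamma=\Big\lceil\frac{\rho M}{(1-\delta)F}\Big\rceil,\quad U=\lceil4FN^3\sqrt\Gamma\,\rceil,\quad \beta_1=0,\quad \beta_d=U(N^2+1)^{d-2}\ \ (d\ge2).
$$

Agent $v$ has a queue for each destination $z\ne v$ and each layer $d$. This queue initially contains $\beta_d$ blank packets, which travel like ordinary packets. It also has a counter $q_{z,d}(v)$, initially zero. We always set $q_{z,d}(z)=0$.

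> **Algorithm 1: Scheduler.** Repeat Steps 1–4 for $\Gamma$ frames.
>
> 1. Set $p_{uv}=\max_{z,d}\,[q_{z,d}(u)-q_{z,d}(v)]\ge0$. Choose $H\in\mathcal H$ minimizing $p(H)$.
> 2. Admit the next $\lceil(1-\delta)F/\rho\rceil$ jobs, or all remaining jobs if there are fewer. Fix for each a plan satisfying (4).
> 3. Each pair $e=(u,v)$ with $p_e\ge NF$ chooses a maximizing $(z,d)$ and reserves $F$ packets from that queue at $u$, disjointly from other pairs. The other pairs move no packets. Run the frame. The $n_e$ delivered packets join the corresponding queue at $v$, or leave the system if $v=z$. Subtract $n_e$ from $q_{z,d}(u)$ and, unless $v=z$, add it to $q_{z,d}(v)$.
> 4. For every transfer $(v,z,d)$ of a newly admitted job, add one to $q_{z,d}(v)$. For every admitted job, *release* each unreleased transfer whose lower layers have all been delivered: its sender computes the packet and puts it in the queue.
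>
> Finally, carry out all undelivered transfers by flooding, in order of layers.

The counts $n_e$ are public, so every agent can follow the identity and position of every packet. This is why no headers are needed. The counters charge for all layers of a plan at once, and the blanks stand in for packets that cannot yet be computed.

**Summation.** Suppose each agent holds an integer with $m$ base-$Q$ digits. Split it into $M=\lceil m/w\rceil$ blocks of $w$ digits. It suffices to make the $M$ block sums public. There are three modes, each with a parameter $\sigma$.

- **Mode U** (undirected graphs; $K=2N$, $\sigma=1$). A plan adds one block up a spanning tree and sends the total back down.
- **Mode D** (digraphs; $K=2N$, $\sigma=2-2/N$). A plan chooses a root, adds one block along a spanning in-tree, and distributes the total along a spanning out-tree.
- **Mode P** (digraphs; $1\le K\le N$, $\sigma=1+\lceil\log N/\log(K+1)\rceil$). Run Algorithm 1 a total of $\sigma-1$ times with the plans of Lemma 2.1, applied to the current holders of each block. Agent 1 then broadcasts the block sums by Lemma 3.2 below.

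**Outer iteration.** Let $A$ and $\Lambda$ be the constants of Lemmas 3.3 and 3.4 below, and choose

$$
c=\lceil\log_Q(7Nr)\rceil,\quad b=\Big\lceil\frac{A+c}\delta\Big\rceil,\quad \gamma=Q^{-b},\quad
\varepsilon_t=\frac{\gamma^{t+1}}{16\Lambda^2},\quad l(t)=\frac{\varepsilon_{t+1}}{2\Lambda\sqrt{2r}}.
$$

An initialization gives agent $i$ a point $x_i^0$ near $x_i^*$. Let $\xi_i(\theta)$ be the zero of $h_i(\cdot,\theta)$ nearest to $x_i^0$, and put

$$
\Phi_i(\theta)=\theta-\big(g_i(\xi_i(\theta)),\ \nabla_zf_i(\xi_i(\theta),\chi)\big).
$$

The initialization also provides a public point $\theta(0)$ and public approximations $J_i$ of $\Phi_i'(\theta(0))$. Set $J=\frac1N\sum_iJ_i$ and $\psi_i(\theta)=\Phi_i(\theta)-J_i\theta$.

> **Algorithm 2: Quantized aggregative iteration.** For $t=0,1,\dots$:
>
> *Quantizer.* Agent $i$ rounds $\psi_i(\theta(t))$ to a nearest point $\hat\psi_i(t)\in l(t)\mathbb Z^{2r}$.
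>
> *Encoder.* For $t\ge1$, it forms the integer vector $s_i(t)=(\hat\psi_i(t)-\hat\psi_i(t-1))/l(t)$.
>
> *Decoder.* For $t=0$, the agents flood the $\hat\psi_i(0)$ and take their mean $\hat\psi(0)$. For $t\ge1$, they use the summation routine to compute $\hat\psi(t)=\hat\psi(t-1)+\frac{l(t)}N\sum_is_i(t)$.
>
> *Update.* Everyone sets $\theta(t+1)=-J^{-1}\hat\psi(t)$, and agent $i$ adopts the decision $\xi_i(\theta(t+1))$.

The encoder uses a decaying scale as in [1]. Subtracting the predictable term $J_i\theta$ ensures that about $b$ transmitted digits per coordinate yield $b$ digits of accuracy.

### 3.2 Convergence analysis

**Lemma 3.1.** Algorithm 1 can make all its reservations. On every graph sequence from $\mathcal H$, it completes the jobs within

$$
\frac{1+2\delta}{1-\delta}\,\rho MW+CN^{4K+10}\delta^{-5}W
$$

rounds.

*Proof.* **Step 1: the counters.** Their evolution depends only on the counts $n_e$, so we can analyze it separately from the queues. A counter loses at most $(N-1)F$ in a frame, and only when it is at least $NF$. Hence all counters stay nonnegative.

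Fix a frame and let $\Pi=p(H)$. Telescoping along a path gives

$$
q_{z,d}(v)\le\operatorname{dist}_{H,p}(v,z)\le\Pi. \tag{5}
$$

In particular, $p_e\le\Pi$ for every pair $e$. Every graph that occurs has weight at least $\Pi$, so

$$
\sum_en_ep_e\ge\frac1W\sum_ea_ep_e-\sum_ep_e\ge(F-N^2)\Pi. \tag{6}
$$

The pairs with $p_e<NF$ contribute at most $N^3F^2$ to the left side.

Let $\Psi=\frac12\sum q^2$, summed over all counters. Its change in the frame is $\sum q\,\Delta q+\frac12\sum(\Delta q)^2$. By (4) and (5), admissions contribute at most

$$
\big((1-\delta)F+2\big)\Pi\le(F-N^2)\Pi
$$

to the first sum. By (6), transmissions contribute at most $-(F-N^2)\Pi+N^3F^2$. Also, each $|\Delta q|\le NF$, and $\sum|\Delta q|\le2N^2F+2NF\le3N^2F$. Therefore $\Delta\Psi\le4N^3F^2$.

There are at most $2N^3$ counters. By Cauchy–Schwarz, at every frame boundary

$$
\sum q\le\sqrt{2N^3\cdot8N^3F^2\Gamma}\le U. \tag{7}
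$$

**Step 2: the queues.** Suppose all reservations so far have succeeded. At the next frame boundary, the queue $(z,d)$ at $v$ has length

$$
\beta_d+q_{z,d}(v)-o_{z,d}(v), \tag{8}
$$

where $o_{z,d}(v)$ counts the admitted but unreleased transfers $(v,z,d)$.

For $d=1$ there are none. For $d\ge2$, these transfers belong to distinct jobs. Each such job has a queued packet in a lower layer, namely its first incomplete layer. By (7) and (8),

$$
o_{z,d}(v)\le U+N^2\sum_{d'<d}\beta_{d'}=\beta_d.
$$

Every queue is thus at least as long as its counter. Any queue chosen in the next frame contains at least $NF$ packets, so the next reservations succeed.

**Step 3: the remaining jobs.** All jobs are admitted within $\Gamma$ frames. Each unfinished job has a queued packet, so there are at most $\beta_{K+1}\le3N^{2K-2}U$ of them. Flooding completes each in at most $2N^2W$ rounds. The total cost of this is at most

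$$
30N^{2K+3}FW\sqrt\Gamma\le\delta\Gamma FW+225N^{4K+6}FW/\delta.
$$

Adding the $(1+\delta)\Gamma FW$ rounds spent in frames proves the bound. ∎

**Lemma 3.2.** Agent 1 can make $M$ integers in $[0,NQ^w)$ public within $\frac{1+\delta}{1-\delta}MW+5NFW$ rounds.

*Proof.* See Appendix 6.1. ∎

**Lemma 3.3.** In each mode, the sum of $N$ integers of $m$ digits becomes public within $(1+6\delta)\sigma m+A$ rounds, where $A=CN^{4K+12}\delta^{-6}$.

*Proof.* In Modes U and D, a plan has $2N-2$ transfers, which can be placed in successive layers.

In Mode U, take $\mathcal H$ to be the connected undirected graphs. A spanning-tree plan uses each arc of $H$ at most once, so the cost is $1$.

In the other modes, take $\mathcal H$ to be all strongly connected digraphs. For Mode D, choose in $H$ an in-tree and an out-tree for each of the $N$ roots. An arc $(u,v)$ is absent from the in-tree rooted at $u$ and from the out-tree rooted at $v$. It is therefore used at most $2N-2$ times in total. Some root then satisfies (4) with $\rho=2-2/N$.

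In Mode P, the plans of Lemma 2.1 give cost $1$. The holder sets are public because the chosen plans are. Since $(K+1)^{\sigma-1}\ge N$, only agent 1 holds anything after $\sigma-1$ runs.

Now apply Lemmas 3.1 and 3.2, using $MW\le(1+\delta)m+W$ and

$$
\frac{(1+2\delta)(1+\delta)}{1-\delta}\le1+6\delta.
$$

There are $O(\log N)$ runs and $W=O(\delta^{-1}\log N)$, which gives the stated $A$. ∎

**Lemma 3.4.** Under Assumption 2, there is $\Lambda=(2NrL)^C$ with the following properties. Suppose $\|x_i^0-x_i^*\|\le1/\Lambda$ for all $i$.

i) On the ball $\|\theta-\theta^*\|\le\Lambda^{-2}$, the map $\xi_i$ is well defined, $\xi_i(\theta^*)=x_i^*$, both $\xi_i$ and $\Phi_i'$ are $\Lambda$-Lipschitz, and $\|\Phi_i'\|\le\Lambda$.

ii) The mean $\Phi=\frac1N\sum_i\Phi_i$ satisfies $\Phi(\theta^*)=0$ and $\|\Phi'(\theta^*)^{-1}\|\le\Lambda$.

Moreover, within $T_0\le(2NrLb\log_2Q)^C$ rounds the agents can obtain such points $x_i^0$ and public $\theta(0)$, $J_i$, $\hat\psi(0)$, with

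$$
\|\theta(0)-\theta^*\|\le\varepsilon_0,\qquad \|J_i-\Phi_i'(\theta(0))\|\le\frac\gamma{16\Lambda}. \tag{9}
$$

*Proof.* See Appendix 6.2. ∎

**Theorem 3.5.** Under Assumptions 1 and 2, Algorithm 2 satisfies

$$
\|\boldsymbol x(k)-\boldsymbol x^*\|\le Q^{-\frac{k-k_0}{(1+9\delta)\,2r\sigma\tau}}\qquad\text{for all }k\ge k_0,
$$

where $k_0\le\tau N^{CK}(rL\log_2Q/\delta)^C$. This holds with:

i) $\sigma=1$ and $K=2N$ on undirected graphs;

ii) $\sigma=2-2/N$ and $K=2N$ on digraphs;

iii) $\sigma=1+\lceil\log N/\log(K+1)\rceil$ on digraphs, for any $1\le K\le N$.

*Proof.* On the ball $\|\theta-\theta^*\|\le\varepsilon_0$, Lemma 3.4 gives

$$
\|\psi_i'(\theta)\|\le2\Lambda\varepsilon_0+\frac\gamma{16\Lambda}\le\frac\gamma{4\Lambda}. \tag{10}
$$

Consequently $\|J-\Phi'(\theta^*)\|\le1/(4\Lambda)$ and $\|J^{-1}\|\le2\Lambda$. The identity $\Phi(\theta^*)=0$ can be written as $\theta^*=-J^{-1}\frac1N\sum_i\psi_i(\theta^*)$.

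We prove $\|\theta(t)-\theta^*\|\le\varepsilon_t$ by induction. It holds at $t=0$ by (9). Suppose it holds up to $t$. If $t\ge1$, then $s_i(t)$ is integral because $l(t-1)=Q^bl(t)$, and (10) gives

$$
\|s_i(t)\|_\infty\le\frac{\gamma\varepsilon_{t-1}/(2\Lambda)+l(t-1)}{l(t)}=(\sqrt{2r}+1)Q^b\le3rQ^b.
$$

Add $3rQ^b$ to each entry and concatenate the entries in fields of $b+c$ digits. No field overflows when the $N$ resulting integers are added. Thus one summation with $m=2r(b+c)$ recovers $\sum_is_i(t)$, and $\hat\psi(t)$ is exactly the mean of the $\hat\psi_i(t)$. The latter also holds at $t=0$. It follows that

$$
\|\theta(t+1)-\theta^*\|\le2\Lambda\Big(\frac{\gamma\varepsilon_t}{4\Lambda}+\frac{\sqrt{2r}\,l(t)}2\Big)=\varepsilon_{t+1}.
$$

This completes the induction. The decisions $\xi_i(\theta(t))$ have joint error at most $\sqrt N\Lambda\varepsilon_t\le Q^{-bt}$.

By Lemma 3.3 and $A+c\le\delta b$, an iteration takes at most

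$$
(1+6\delta)\,2r\sigma(b+c)+A\le(1+9\delta)\,2r\sigma b=:T_1
$$

blocks of $\tau$ rounds. The theorem follows with $k_0=\tau(T_0+T_1+1)$. ∎

The converse uses the standard rectangle argument of communication complexity [19].

**Theorem 3.6.** Let $n\ge2r$. Put $\nu=1$ for undirected graphs and $\nu=\lfloor N/2\rfloor$ for digraphs. There is a graph sequence satisfying Assumption 1 such that, for every algorithm and every $k$, some problem of Example 2 has

$$
\|\boldsymbol x(k)-\boldsymbol x^*\|\ge\tfrac14\,Q^{-\frac{k/\tau+1}{2r(2-1/\nu)}}.
$$

*Proof.* Use one fixed graph in every $\tau$-th round and the empty graph otherwise. Call $1,\dots,\nu$ the sources, and call $\nu+j$ the observer of source $j$.

In the undirected case, take the star centered at agent 1. In the directed case, each source sends only to its observer, and each observer sends to all sources. If $N$ is odd, the remaining agent hears the observers and sends to the sources. Both graphs are strongly connected, and each observer hears only its source.

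By time $k$, source $j$ has sent its observer a word $Y_j$ of a fixed length $T\le k/\tau+1$. Restrict each $\alpha_j$ to the grid $\{1/P,\dots,1\}^{2r}$, which has $Z=P^{2r}$ points. Suppose the error is below $1/(2P)$ on all these inputs. By (2), each single word $Y_j$ then determines $s=\sum_j\alpha_j$.

The words together determine all the inputs. For $\nu=1$ this is immediate. For $\nu>1$, everything a source hears is determined by earlier symbols of these words. The inputs producing given words therefore form a product set. The sum is constant on that set, so it is a single point.

Let $\mu(s)$ be the number of inputs with sum $s$, and let $n_j(s)$ be the number of words that observer $\nu+j$ decodes as $s$. Then $\mu(s)\le\prod_jn_j(s)$ and $\sum_sn_j(s)\le Q^T$. Also, $\sum_s\mu(s)=Z^\nu$ and $\mu(s)\le Z^{\nu-1}$. Hölder's inequality gives

$$
Q^T\ge\sum_s\prod_jn_j(s)^{1/\nu}\ge\sum_s\mu(s)^{1/\nu}\ge\frac{Z^\nu}{Z^{(\nu-1)^2/\nu}}=Z^{2-1/\nu}.
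$$

Choosing $P=\lfloor Q^{T/(2r(2-1/\nu))}\rfloor+1$ contradicts this. Some input therefore has error at least $1/(2P)$, which proves the bound. ∎

**Remark 3.7.** Let $n\ge2r$, and let the constants in Assumption 2 be large enough to admit Example 2. Letting $\delta\to0$ shows that the optimal factor is exactly $Q^{-1/(2r\tau)}$ on undirected graphs. On digraphs with $N$ even, it is exactly $Q^{-N/(4(N-1)r\tau)}$. For odd $N$, the optimal $\sigma$ lies between $2-2/(N-1)$ and $2-2/N$. The conditioning of $f$ affects only $k_0$, and the bound of Theorem 3.5 does not involve $n$.

**Remark 3.8.** The algorithm of [1] sends one common word to all neighbors and stores only a few vectors. Ours needs separate streams for the links, acknowledgments and large buffers. The theorems make no claim about unacknowledged broadcast networks, such as those studied in [20].

## 4. Numerical Illustration

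Consider Example 1 in the plane, so that $r=2$, with $N=1024$, $\tau=1$ and one-bit symbols. Theorem 3.5 gives the following asymptotic costs as $\delta\to0$.

| Graphs | Mode | Rounds per bit of accuracy | Dependence of $k_0$ on $N$ |
|---|---|---|---|
| undirected | U | 4 | $N^{O(N)}$ |
| directed | D | less than 8 | $N^{O(N)}$ |
| directed | P, $K=\sqrt N-1$ | 12 | $N^{O(\sqrt N)}$ |
| directed | P, $K=1$ | 44 | $N^{O(1)}$ |

For comparison, real-valued averaging on a fixed path with edge weights $1/2$ has factor $\cos(\pi/N)$. Here this is about $1.5\times10^5$ rounds per bit.

These figures come from the formulas and are not simulation results. Our bounds on $k_0$ are very large even for $K=1$, so the comparison concerns limiting rates only.

## 5. Conclusion

We determined the optimal linear rate of quantized aggregative optimization over arbitrarily switching networks. The result is exact for undirected graphs and for digraphs of even order, and the exponent is determined up to a factor $1+O(N^{-2})$ for digraphs of odd order. With one-bit messages, a number of rounds independent of the network size suffices for each further bit of accuracy. We also obtained a trade-off between this number and the length of the transient. Whether a size-independent rate and a polynomial transient can be achieved together remains open.

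## 6. Appendix

### 6.1 Proof of Lemma 3.2

Choose a prime $\pi$ with $NQ^w\le\pi\le2NQ^w\le Q^W$. A packet can carry an element of $\mathbb F_\pi$, and the data form a vector in $\mathbb F_\pi^M$. Run

$$
\Gamma'=\Big\lceil\frac{M+NF+1}{(1-\delta)F}\Big\rceil
$$

frames. Each outgoing packet is a linear combination of the packets its sender received in earlier frames and, for agent 1, of the data. Undelivered packets count as zero. We show that one fixed table of coefficients works for all graph sequences.

Choose the coefficients independently and uniformly. In every round, some arc leaves each nonempty proper subset of $\mathcal V$. Hence at least $F-N^2$ complete packets leave that subset in every frame.

Fix a possible sequence of counts and a nonzero data vector. Let $X$ be the set of agents holding some nonzero value, so that $1\in X$. Conditional on earlier frames, the packets leaving $X$ in the next frame are independent and uniform. While $X\ne\mathcal V$, it therefore fails to grow with probability at most $\pi^{-(F-N^2)}$.

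If $X\ne\mathcal V$ at the end, it failed to grow in at least $\Gamma'-N$ frames. This has probability at most $2^{\Gamma'}\pi^{-(F-N^2)(\Gamma'-N)}$.

There are fewer than $\pi^M$ nonzero data vectors and at most $(F+1)^{N^2\Gamma'}$ count sequences. By (3), $1+N^2+N^2\log_2(F+1)\le\delta F$. The total failure probability is thus at most

$$
\pi^{M+NF-(1-\delta)F\Gamma'}<1.
$$

Fix the first table for which no failure occurs. For each count sequence, the linear map from the data to any agent's values has trivial kernel. The agent knows this map, because the counts are public, and so recovers the data. Multiplying $\Gamma'$ by $(1+\delta)FW$ gives the time bound. ∎

### 6.2 Proof of Lemma 3.4

Here "polynomially bounded" means bounded by a fixed power of $2NrL$. We choose $\Lambda$ to exceed the bounds in Steps 1 and 2.

**Step 1.** Within distance $1/2$ of $(x_i^*,\theta^*)$, the first two derivatives of $h_i$ are $O(L^2)$. Let $\Lambda$ be sufficiently large and $\|\theta-\theta^*\|\le\Lambda^{-2}$. Then

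$$
x\mapsto x-D_i^{-1}h_i(x,\theta)
$$

is a $\frac12$-contraction on $\|x-x_i^*\|\le4/\Lambda$. It moves the center by $O(L^3\Lambda^{-2})\le2/\Lambda$, so it maps this ball into itself. Thus $h_i(\cdot,\theta)$ has exactly one zero in the ball, and $\|(\partial_xh_i)^{-1}\|\le2L$ there.

By the implicit function theorem, this zero has derivative $-(\partial_xh_i)^{-1}\partial_\theta h_i$. Its norm and Lipschitz constant are polynomially bounded. The zero consequently lies within $1/\Lambda$ of $x_i^*$ and within $2/\Lambda$ of $x_i^0$. Every other zero is farther than $3/\Lambda$ from $x_i^0$, so this one is $\xi_i(\theta)$. The chain rule gives the remaining claims in i).

**Step 2.** The definition of $\theta^*$ gives $\Phi(\theta^*)=0$. For $\vartheta\in\mathbb R^{2r}$, put $a=\Phi'(\theta^*)\vartheta$, and let $\zeta$ stack the vectors $\xi_i'(\theta^*)\vartheta$. Comparing the derivatives of $\Phi$ and $\Theta$ at the optimum gives

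$$
\vartheta-\Theta'\zeta=\Big(a_\chi,\ a_y+\frac1N\sum_i\nabla^2_{zz}f_i\,a_\chi\Big).
$$

This vector has norm at most $(L+2)\|a\|$.

Let $h$ and $\xi$ stack the $h_i$ and $\xi_i$. Differentiating $h(\xi(\theta),\theta)=0$ and $\nabla f(\boldsymbol x)=h(\boldsymbol x,\Theta(\boldsymbol x))$ yields

$$
\nabla^2f(\boldsymbol x^*)\,\zeta=\partial_\theta h\,(\Theta'\zeta-\vartheta).
$$

Strong convexity now bounds $\|\zeta\|$, and hence $\|\vartheta\|$, by a polynomially bounded multiple of $\|a\|$. This proves ii).

**Step 3.** On $\|\boldsymbol x\|\le R$, the Hessian of $f$ has a known, polynomially bounded upper bound $L_f$. Fix $0<\eta\le1/3$. By flooding rounded values of $g_i$, and then of $\nabla_zf_i$, the agents evaluate their blocks of $\nabla f$ with total error at most $\eta/L$. This takes a number of rounds polynomial in $N$, $r$ and $\log(L/\eta)$.

Gradient descent from $0$ with step $1/L_f$ then satisfies

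$$
\|\boldsymbol x^+-\boldsymbol x^*\|\le\Big(1-\frac1{LL_f}\Big)\|\boldsymbol x-\boldsymbol x^*\|+\frac\eta{LL_f}.
$$

The iterates remain within $R/3$ of $\boldsymbol x^*$. After $\lceil LL_f\ln(R/\eta)\rceil$ steps they are within $2\eta$ of it.

Take $\eta=\varepsilon_0/\Lambda^C$, and let $\boldsymbol x^0$ be the last iterate. One more rounded evaluation of $\Theta$ gives $\theta(0)$ as in (9). Each agent then floods a rounding $J_i$ of $\Phi_i'(\theta(0))$ and the integer vector $\hat\psi_i(0)/l(0)$. These consist of $O(r^2)$ numbers of $O(b\log_2Q+\log\Lambda)$ bits each, which proves the bound on $T_0$. ∎
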